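# Abrupt Collapse of the Robust Safe Set of an Axis-driven Robot in a Random Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how dense a crowd a safe planner can tolerate, and whether its safe set shrinks gradually as the crowd grows. As in the dSLAP planner of Yuan and Zhu, the other robots are frozen into boxes, and the learning uncertainty is an adversarial disturbance confined to a box. We study a single integrator in $\mathbb R^d$, $d\ge2$, driven along the coordinate axes at speed $v$. The crowd is Poisson, and the disturbance box is centered at zero with half-width $\eta\in(v/2,v)$. We prove that there is a critical density at which the robust safe set still fills a positive fraction of space, and above which it is almost surely empty. The critical density is of order $(v/\eta-1)^{d-1}$ robots per box volume, and the size of the jump tends to one as $\eta\uparrow v$. The safe grid of the planner makes the same drop within a density window that closes under refinement. If the crowd is parked on a lattice and an arithmetic condition holds, the safe grid itself has an exact jump.

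## I. Introduction

Warehouses, harbors and urban airspace are expected to host large numbers of autonomous robots. Each robot has to keep clear of the others under disturbances that it knows only approximately. An operator of such a fleet needs to know how many robots can be admitted before safety can no longer be certified, and whether there is any warning as that limit approaches.

Safety under bounded disturbances is usually certified by a robust controlled invariant set. Papers [2], [3] characterize the largest such set and approximate it on grids, and paper [4] couples it with Gaussian process regression. Papers [5], [6] study the completeness and the robustness margins of discrete synthesis for a given obstacle set. The dSLAP framework of Yuan and Zhu [1] brings this approach to multi-robot systems. Each robot freezes the robots of higher priority into boxes and surrounds its learned dynamics with a box-shaped confidence tube. It then deletes grid states until every remaining state has an input whose forward set remains. Deletions caused by different robots can reinforce each other, and the guarantees in [1] assume that enough states survive.

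Planning among random obstacles has been studied through percolation. Paper [7] finds a critical speed for flight through a Poisson forest, and paper [8] relates that speed to the resolution of a planner. There the vehicle needs a single free path. Against an adversarial disturbance it needs a free path for every behavior of the disturbance.

The deletion rule of [1] is local and monotone, so it is a bootstrap percolation in the sense of [9]. Papers [10]–[12] determine which such rules have a positive critical density, but not what happens at that density. Discontinuous transitions were discovered in [13], [14] for planar lattice rules designed to model glasses, notably the spiral model. The argument needs the anisotropic scaling of critical oriented percolation, which paper [15] establishes in the plane; see also [16]. Paper [17] extends the construction to a three-dimensional rule whose backbone again consists of oriented paths.

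**Contribution statement.** We consider an axis-driven single integrator in a frozen Poisson crowd, with a centered disturbance box whose half-width lies strictly between one half of the speed and the full speed.

- In every dimension $d\ge2$, the volume fraction of the robust safe set jumps from a positive value to zero at a critical density.
- We determine that density up to factors depending only on $d$. As the disturbance bound approaches the speed, the jump is from almost all of space to nothing.
- We transfer the result to the safe grid of [1]. The drop occurs within an explicit window, and it is an exact jump for lattice-parked crowds under an arithmetic condition.

**Distinction statement.** The closest work is on the spiral model [14], [16], from which we take the idea of nested barriers that end on one another. Our barriers are Lipschitz hypersurfaces, as in Lipschitz percolation [18]. We know of no counterpart of [15] for them. The main new ingredient, Lemma IV.9, removes the need for one. It shows in every dimension that if large free hypersurfaces exist with probability bounded away from zero, then their failure probabilities are summable over dyadic scales. Its proof combines the multiscale flatness of Lipschitz functions [19], [20] with the idea, due to [21], that rare straight runs force a random curve to be rough.

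*Notations.* We write $\|\cdot\|$ for the maximum norm and $\mathcal B$ for its closed unit ball. Let $m\triangleq d-1$ and $Q_s\triangleq[-s,s]^m$. A point $z\in\mathbb R^d$ has horizontal position $x_z\in\mathbb R^m$ and height $y_z\in\mathbb R$. The vector $x_{\hat i}$ is $x$ without its $i$-th coordinate. Lipschitz constants refer to $\|\cdot\|$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$.

## II. Problem Formulation

This section describes the robot, the crowd and the quantity of interest.

*Robot.* The robot obeys
$$\dot x(t)=u(t)+w(t),\qquad u(t)\in U\triangleq\{u:\|u\|_1\le v\},\qquad w(t)\in\eta\mathcal B. \tag{1}$$
The set $U$ is the convex hull of the $2d$ inputs $\pm ve_i$. The box $\eta\mathcal B$ is the confidence tube around a learned disturbance with mean zero. Define the *control margin* $\delta\triangleq v/\eta-1$.

*Crowd.* Let $\Pi$ be a Poisson process of intensity $\lambda>0$ on $\mathbb R^d$. In the *free crowd*, a robot stands at every point of $\Pi$. In the *parked crowd*, every point of $\Pi$ is first rounded to the nearest site of $b\mathbb Z^d$, so the sites are occupied independently. Each robot excludes the open cube of half-side $a$ around it. The free region $\mathcal X_F$ is the complement of these cubes.

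**Assumption II.1.**

**(A1)** *(Margin).* $d\ge2$ and $0<\delta<1$, that is, $v/2<\eta<v$.

**(A2)** *(Crowd).* The crowd is free, or it is parked with $0<b\le a$. ∎

*Robust safe set.* Let $\mathcal K$ be the set of initial states from which some nonanticipative strategy $w(\cdot)\mapsto u(\cdot)$ keeps (1) in $\mathcal X_F$ for all time and all measurable disturbances. We write $\mathcal K(a)$ when the cube size matters. The *safe fraction* is
$$\theta(\lambda)\triangleq\lim_{s\to\infty}(2s)^{-d}\,\mathbb E\,\mathrm{vol}(\mathcal K\cap s\mathcal B).$$
The limit exists because the law of the crowd is periodic, and it is nonincreasing in $\lambda$.

*Problem statement.* The volume fraction of $\mathcal X_F$ is positive and continuous in $\lambda$. We ask at which density $\theta$ vanishes, and whether it does so continuously.

## III. Collapse of the Safe Set

### A. Safe-state identification

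We first specialize the grid computation of [1] to (1). Let $h$ be the grid spacing and $\epsilon$ the time step. Suppose that $\epsilon v=Rh$ for an integer $R$. For $x\in h\mathbb Z^d$ and $u\in\{\pm ve_i\}$, the one-step forward set is
$$\mathsf{FR}(x,u)=(x+\epsilon u+rh\mathcal B)\cap h\mathbb Z^d .$$
In the notation of [1], $r=\lfloor(\epsilon\gamma\bar\sigma+\alpha+h)/h\rfloor$. Here $\gamma\bar\sigma$ is the learning uncertainty and $\alpha=2h+O(\epsilon h+\epsilon^2)$ is a dilation term. The effective tube is $\eta=rh/\epsilon$, so $\delta=R/r-1$.

The grid states in the excluded cubes are unsafe at the start. A state becomes unsafe once each of its forward sets contains an unsafe state. The states that never become unsafe form the *safe grid* $\mathcal X_{\rm safe}$. It is the largest set $A\subset\mathcal X_F\cap h\mathbb Z^d$ in which every state has a forward set contained in $A$. Let $\theta_h(\lambda)$ be the volume fraction of $\mathcal X_{\rm safe}+\frac h2\mathcal B$.

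### B. Main results

The first theorem concerns the robust safe set.

**Theorem III.1.** *(Abrupt collapse).* Suppose Assumption II.1 holds. There is a density $\lambda_c$ with
$$c\,\delta^{d-1}\le\lambda_c\,a^d\le C\,\delta^{d-1}$$
such that:

1. if $\lambda>\lambda_c$, then $\mathcal K=\emptyset$ almost surely;
2. if $\lambda\le\lambda_c$, then $\theta(\lambda)\ge\theta(\lambda_c)>0$;
3. $\theta(\lambda_c)\ge1-C\delta^{(d-1)/2}$. ∎

The second theorem concerns the safe grid. In it, $\lambda_c$ and $\theta$ refer to the margin $\delta=R/r-1$.

**Theorem III.2.** *(Collapse on the grid).* Suppose $d\ge2$, $r<R<2r$ and $\Delta\triangleq(d+1)\epsilon v<a$.

1. For the free crowd, $\theta_h(\lambda)\ge\theta(\lambda_c)$ if $\lambda\le\lambda_c(1+\Delta/a)^{-d}$, and $\mathcal X_{\rm safe}=\emptyset$ almost surely if $\lambda>\lambda_c(1-\Delta/a)^{-d}$.
2. For the parked crowd, suppose that $b\le a-\Delta$, that $b$ is a multiple of $h$, and that $[a-\Delta,a+\Delta]$ contains no multiple of $b/(2R)$. Then $\theta_h(\lambda_c)>0$, and $\mathcal X_{\rm safe}=\emptyset$ almost surely for every $\lambda>\lambda_c$. ∎

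Fix $r<R<2r$ and $b<a$ with $2aR/b\notin\mathbb Z$. Then the conditions of part 2 hold for every sufficiently small $h$ that divides $b$. The two theorems are proved in Sections IV-D and IV-E.

### C. Discussion

*(Mechanism).* Under (A1), the robot can hold one coordinate against the disturbance but cannot hold two. It can therefore stay on a nearly flat hypersurface while being pushed along it. If that hypersurface ends on another one, the robot changes over. A nested system of finite hypersurfaces is thus enough for safety, and such a system still exists at the critical density.

*(Absence of warning).* At $\lambda_c$, the excluded cubes cover at most a fraction $C\delta^{d-1}$ of space. For small $\delta$, the crowd is sparse and nearly every state is safe, yet any increase in density leaves no safe state. A large safe fraction does not indicate spare capacity.

*(Strength and weakness).* The results hold in every dimension and describe the critical point itself. They concern a frozen crowd in an unbounded workspace, so they describe the planner's certificate and not the later motion of the other robots. The proof uses the symmetry between the coordinate axes, and a nonzero mean wind is not covered. For a free crowd on a fixed grid, we prove a narrow window but not an exact jump.

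## IV. Proof

The argument has four steps.

1. Section IV-A relates $\mathcal K$ to free Lipschitz hypersurfaces, called walls. A large hole in a nonempty safe set is bounded by a large wall, and nested walls form a safe set.
2. Section IV-B defines $\lambda_c$ through walls and estimates it.
3. Section IV-C shows that walls are abundant at $\lambda_c$ itself.
4. Sections IV-D and IV-E assemble the two theorems.

Assumption II.1 holds throughout. A *wall* over a cube $Q\subset\mathbb R^m$, normal to axis $i$, is a $\delta$-Lipschitz function $\phi:Q\to\mathbb R$ whose graph $\{x:x_i=\phi(x_{\hat i})\}$ lies in $\mathcal X_F$. The default axis is $i=d$.

### A. Geometry of the safe set

A vector $p$ is a *proximal normal* of a closed set $K$ at $x\in K$ if, for some $A>0$, we have $p\cdot(x'-x)\le A\|x'-x\|_2^2$ for all $x'\in K$. We use the following theorem of Cardaliaguet.

**Lemma IV.1** ([2]; see also [3]). Let $U$ be compact and convex. The set $\mathcal K$ is the largest closed subset of $\mathcal X_F$ all of whose proximal normals $p$ satisfy
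$$\max_{w\in\eta\mathcal B}\ \min_{u\in U}\ p\cdot(u+w)\le0 .$$
From every point of $\mathcal K$, some nonanticipative strategy keeps the state in $\mathcal K$. ∎

For (1), the condition on normals reads
$$\|p\|_1\le(1+\delta)\|p\|. \tag{2}$$
Playing the strategy against a constant disturbance gives
$$\mathcal K\cap\big(x+s(w+U)\big)\ne\emptyset\qquad\text{for all }x\in\mathcal K,\ w\in\eta\mathcal B,\ s>0. \tag{3}$$

Define the norm $\nu_\delta(x)\triangleq\max_{i\ne j}(|x_i|+\delta|x_j|)$. It equals the largest coordinate modulus plus $\delta$ times the second largest. Hence, for $(x,y)\in\mathbb R^m\times\mathbb R$,
$$\|x\|\le L/2\ \text{ and }\ 0\le y<L-\delta\|x\|\quad\Longrightarrow\quad\nu_\delta(x,y)<L. \tag{4}$$
The next lemma shows that an unsafe cross forces an unsafe solid.

**Lemma IV.2.** If $\mathcal K$ misses the cross $\{z+se_i:|s|<L,\ 1\le i\le d\}$, then it misses $\{x:\nu_\delta(x-z)<L\}$.

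**Proof:** Take $z=0$ and suppose the conclusion fails. Then for some $\delta'\in(\delta,1)$, the minimum of $\nu_{\delta'}$ over $\mathcal K$ is less than $L$. Let $x$ attain it. Since $x$ is not on the cross, it has at least two nonzero coordinates. Therefore every pair $(i,j)$ attaining the maximum in $\nu_{\delta'}(x)$ has $x_i\ne0$ and $x_j\ne0$.

Let $w=-\eta\,\mathrm{sgn}(x)$, and move from $x$ to $x+s(w+u)$ with $u\in U$ and $s$ small. For each maximizing pair, $|x_i|+\delta'|x_j|$ changes by at most $s(v-\eta(1+\delta'))<0$. The values of the other pairs stay below $\nu_{\delta'}(x)$, uniformly in $u$. By (3), $\mathcal K$ contains a point of smaller norm, which is a contradiction. ∎

**Lemma IV.3.** Let $\omega\triangleq(1-\delta)/16$. Suppose $\mathcal K\ne\emptyset$ and $\mathcal K\cap L_0\mathcal B=\emptyset$ for some $L_0>0$. Then for some $L\ge L_0$ there is a wall $\phi$ over $Q_{\omega L}$, normal to some axis, with $|\phi(0)|=L$.

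**Proof:** By Lemma IV.2, $\mathcal K$ meets a coordinate axis. Let $L\ge L_0$ be the smallest norm of such a point. After permuting and reflecting coordinates, $Le_d\in\mathcal K$. By Lemma IV.2, $\mathcal K$ misses $\{\nu_\delta<L\}$.

For $x\in Q_{\omega L}$, let $\phi(x)$ be the least $y\ge0$ with $(x,y)\in\mathcal K$, or $+\infty$ if there is none. Then $\phi(0)=L$, and (4) gives $\phi\ge L-\omega L$.

Fix $x\in Q_{\omega L}$, and put $y=\min\{\phi(x),L+\omega L\}$ and $z=(x,y-L/4)$. Consider the cross at $z$ with arms of length $L/4$. Its vertical arms miss $\mathcal K$ by the definition of $\phi$. A point $(x',y-L/4)$ on a horizontal arm has $\|x'\|\le\omega L+L/4\le L/2$ and
$$y-L/4+\delta\|x'\|\le L+2\omega L-(1-\delta)L/4<L .$$
By (4), it also lies outside $\mathcal K$.

Apply Lemma IV.2 and (4) to this cross. Every $x'\in Q_{\omega L}$ has $\|x'-x\|\le L/8$. So $\mathcal K$ has no point over $x'$ with height in $[y-L/4,\ y-\delta\|x'-x\|)$. It has none with height in $[0,y-L/4]$ either, because $y-L/4<L-\omega L$. Hence
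$$\phi(x')\ge y-\delta\|x'-x\| .$$
Taking $x'=0$ gives $y\le L+\delta\omega L<L+\omega L$, so $y=\phi(x)$. Thus $\phi$ is finite and $\delta$-Lipschitz. Its graph lies in $\mathcal K\subset\mathcal X_F$. ∎

The converse construction follows.

**Lemma IV.4.** Let $M\ge4/(1-\delta)$, $t_0>0$ and $t_k=M^kt_0$. Suppose $\frac{t_1}2\mathcal B\subset\mathcal X_F$. Suppose also that for every $k\ge0$ and every axis $i$ there are walls $\phi^+_{k,i}$ and $\phi^-_{k,i}$ over $Q_{M^2t_k}$, normal to axis $i$, with $\pm\phi^\pm_{k,i}(0)\in[t_k,2t_k]$. Then $\frac{t_0}2\mathcal B\subset\mathcal K$.

**Proof:** Extend each wall to a $\delta$-Lipschitz function on $\mathbb R^m$. Let $\Gamma_k$ be the union of the $2d$ graphs at level $k$, and let
$$D_k\triangleq\{x:\ \phi^-_{k,i}(x_{\hat i})\le x_i\le\phi^+_{k,i}(x_{\hat i})\ \text{ for all }i\}.$$
On $\frac{t_k}2\mathcal B$ all these inequalities are strict. Every $x\in D_k$ satisfies $\|x\|\le2t_k+\delta\|x\|$. Therefore
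$$\tfrac{t_k}2\mathcal B\subset\mathrm{int}\,D_k,\qquad\Gamma_k\cap\tfrac{t_k}2\mathcal B=\emptyset,\qquad D_k\subset\tfrac{t_{k+1}}2\mathcal B .$$
Define
$$K\triangleq D_0\cup\bigcup_{k\ge0}(\Gamma_k\cap D_{k+1}).$$
The union is locally finite, so $K$ is closed. Since $D_{k+1}\subset\frac12M^2t_k\mathcal B$, only the original parts of the walls are used. Hence $K\subset\mathcal X_F$.

Let $x$ be a boundary point of $K$. We claim that $K$ contains a relative neighborhood of $x$ in one of the graphs. This is clear if $x\in\Gamma_k\cap\mathrm{int}\,D_{k+1}$ for some $k$. Otherwise $x\in\partial D_k$ for some $k$. But $\partial D_k\subset\Gamma_k\cap\mathrm{int}\,D_{k+1}$, so the claim holds in all cases.

Let that graph be normal to axis $i$, and let $p$ be a proximal normal of $K$ at $x$. Move along the graph by adding $s\,\mathrm{sgn}(p_{\hat i})$ to $x_{\hat i}$. This gives
$$s\|p_{\hat i}\|_1-\delta s|p_i|\le O(s^2)\qquad\text{as }s\downarrow0 .$$
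Thus $\|p\|_1\le(1+\delta)|p_i|$, which implies (2). Lemma IV.1 yields $K\subset\mathcal K$. ∎

### B. The critical density

In Sections IV-B to IV-D, the unit of length is $a$ for the free crowd. For the parked crowd it is the largest multiple of $b$ not exceeding $a$. Then $1\le a<2$, and:

- the law of $\mathcal X_F$ is invariant under integer translations and under permutations of the coordinates;
- the cube excluded by $z\in\Pi$ contains $z+(-\frac12,\frac12)^d$ and is contained in $O_z\triangleq z+(-3,3)^d$.

We use three standard facts about Poisson processes [22]. They are ergodic under integer translations. Increasing events are positively correlated, and so are decreasing events (the Harris inequality). The expected sum of a function over $k$-tuples of distinct points is $\lambda^k$ times its integral (the Mecke formula).

A *scale* is a power of two that is at least $4$. Let $\mathsf W(n,t)$ be the event that some wall over $Q_n$ has $\phi(0)\in[0,t]$. Put $\pi(n)\triangleq\Pr\{\mathsf W(n,n)\}$.

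For scales $n\le N$, divide $Q_N$ into $J=(N/n)^m$ translates of $Q_n$, called *tiles*. A *block* is a pair $(Q,j)$ of a tile and an integer. The *itinerary* of $\phi:Q_N\to\mathbb R$ consists of the $J$ blocks $(Q,\lfloor\phi(x_Q)/n\rfloor)$, where $x_Q$ is the center of $Q$.

**Lemma IV.5.** Suppose each block $(Q,j)$ is marked with probability at most $p$. Suppose the mark depends only on points of $\Pi$ whose horizontal position is within distance $3$ of $Q$. Then, with probability at least $1-(20p^{2^{-d}})^J$, every $\delta$-Lipschitz $\phi:Q_N\to\mathbb R$ with $\phi(0)\in[0,N]$ has fewer than $J/2$ marked blocks in its itinerary.

**Proof:** Order the tiles so that each one after the first shares a face with an earlier one. The integer of the first tile has at most $3N/n+1\le4J$ values, and each later integer has at most $5$. So there are at most $10^J$ itineraries.

Among $J/2$ tiles, at least $J/2^d$ belong to the same one of the $2^m$ parity classes. Tiles in one class are at least $2n\ge8$ apart, so their marks are independent. A union bound over itineraries and over the at most $2^J$ sets of tiles gives the result. ∎

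Let $p_0\triangleq40^{-2^d}$ and define
$$\lambda_c\triangleq\inf\{\lambda>0:\ \pi(n)<p_0\text{ for some scale }n\}.$$

**Lemma IV.6.**

(a) If $\lambda\le\lambda_c$, then $\pi(n)\ge p_0$ for every scale $n$.

(b) If $\lambda>\lambda_c$ and $A>0$, then the probability that some wall over $Q_s$ has $|\phi(0)|\le As$ decays at least exponentially as $s\to\infty$.

**Proof:** The event $\mathsf W(n,n)$ is decreasing and depends on a bounded region. So $\pi(n)$ is nonincreasing and continuous in $\lambda$. This gives (a), including the case $\lambda=\lambda_c$.

For (b), choose $n$ with $\pi(n)<p_0$. Mark $(Q,j)$ if some wall over $Q$ has $\phi(x_Q)\in[jn,(j+1)n]$. A wall over $Q_N$ has every block of its itinerary marked. Lemma IV.5 therefore gives $\pi(N)\le2^{-(N/n)^m}$. Choose the scale $N$ with $N\le s<2N$, and cover $[-As,As]$ by at most $4A+2$ intervals $[jN,(j+1)N]$. ∎

**Lemma IV.7.** It holds that $c\,\delta^m\le\lambda_c\le8(2\delta)^m$.

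**Proof:** *Upper bound.* Let $\ell=1/(4\delta)$ and $J=\lfloor n/(2\ell)\rfloor$. Consider the cubes $x_i+Q_\ell\subset Q_n$ with $x_i=2\ell ie_1$ and $0\le i<J$. Given a wall witnessing $\mathsf W(n,n)$, put $j_i=\lfloor4\phi(x_i)\rfloor$.

On the $i$-th cube, $|\phi-\phi(x_i)|\le1/4$. Hence the box $(x_i+Q_\ell)\times[j_i/4,(j_i+1)/4)$ contains no point of $\Pi$. These boxes have disjoint interiors and volume $(2\delta)^{-m}/4$. Since $|j_{i+1}-j_i|\le2$,
$$\pi(n)\le(4n+1)\big(5e^{-\lambda(2\delta)^{-m}/4}\big)^J .$$
This tends to zero if $\lambda\ge8(2\delta)^m$.

*Lower bound.* We use a continuum version of the path counting in [18]. For $z\in\Pi$, define the tent
$$T_z(x)\triangleq y_z+6-\delta\|x-x_z\| .$$
Over the base of $O_z$ we have $T_z\ge y_z+3$. A *chain* is a sequence of distinct points $z_1,\dots,z_k\in\Pi$ such that $O_{z_1}$ meets the graph of the zero function and each $O_{z_{i+1}}$ meets the graph of $T_{z_i}$. Let $\phi$ be the supremum of $0$ and of the tents of all points in chains.

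In a chain, $|y_{z_1}|<3$ and $|y_{z_{i+1}}-T_{z_i}(x_{z_{i+1}})|<6$. So each height is confined to an interval of length at most $12$, and
$$T_{z_k}(0)\le12k-\delta\Big(\|x_{z_k}\|+\sum_{i<k}\|x_{z_{i+1}}-x_{z_i}\|\Big).$$
Since $\int_{\mathbb R^m}e^{-\delta\|x\|}dx=2^mm!\,\delta^{-m}$, the Mecke formula gives
$$\mathbb E\sum_{\text{chains}}e^{T_{z_k}(0)}\le\sum_{k\ge1}\big(12e^{12}\,2^mm!\,\lambda\delta^{-m}\big)^k .$$
This is finite for $\lambda\le c\delta^m$. In that case $\phi$ is almost surely finite, and hence $\delta$-Lipschitz.

Suppose $(x,\phi(x))\in O_z$ for some $z\in\Pi$. As $O_z$ is open, it meets one of the graphs in the supremum. So $z$ belongs to a chain, and $\phi(x)\ge T_z(x)\ge y_z+3$. This is a contradiction. Hence $\phi$ is a wall over every cube, and $\pi(n)\ge\Pr\{\phi(0)\le n\}\to1$. By Lemma IV.6(b), $\lambda\le\lambda_c$. ∎

### C. Walls at the critical density

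Lemma IV.6(a) provides a wall at each scale with probability $p_0$. Lemma IV.4 needs walls at all scales at once. This section closes the gap. If walls often failed to exist, then nearly flat walls would be rare. A large wall would then have to bend at many scales, which a Lipschitz function cannot do.

Let $Q$ be a cube of half-side $n$. A *chord* is an axis-parallel segment joining two opposite faces of $Q$. For a chord $I$, let $\mathrm{dev}(I)$ be the largest difference on $I$ between $\phi$ and the linear interpolant of its two end values. Define
$$\beta(\phi,Q)\triangleq n^{-1}\max_I\mathrm{dev}(I).$$
The following is an elementary form of the estimates in [19], [20].

**Lemma IV.8.**

(a) On $Q$, the function $\phi$ is within $mn\beta(\phi,Q)$ of the multilinear interpolant of its $2^m$ corner values.

(b) If $\phi$ is $\delta$-Lipschitz on $Q_N$, then
$$\sum_{\text{scales }n\le N}\ \Big(\frac nN\Big)^m\sum_{\text{tiles }Q\text{ at scale }n}\beta(\phi,Q)^d\le C\delta^d .$$

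**Proof:** (a) Let $P_i$ denote linear interpolation along the chords in direction $i$. Each $P_i$ is a contraction in the supremum norm, and $|\phi-P_i\phi|\le n\beta(\phi,Q)$. The multilinear interpolant is $P_1\cdots P_m\phi$, so the claim follows by telescoping.

(b) By homogeneity, take $\delta=1$. First consider a single chord $I_0$ of $Q_N$ and its dyadic subintervals $I$. Adding the midpoint of $I$ as an interpolation node changes the slopes on its two halves by $\pm s_I$. These changes are Haar components of the derivative along $I_0$. By orthogonality, $\sum_Is_I^2|I|\le|I_0|$.

Let $E_j(I)$ be the sum of $s_{I'}^2|I'|$ over the dyadic $I'\subset I$ of length $2^{-j}|I|$. Refining these intervals changes the interpolant by at most
$$\max_{I'}|s_{I'}||I'|\le\big(2^{-j}|I|\,E_j(I)\big)^{1/2}.$$
Summing over $j$ and applying the Cauchy–Schwarz inequality gives $\mathrm{dev}(I)^2/|I|\le C\sum_{j\ge0}2^{-j/2}E_j(I)$. Therefore
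$$\sum_I\mathrm{dev}(I)^2/|I|\le C|I_0|. \tag{5}$$

Now take a tile $Q$ at scale $n$, and write $\beta=\beta(\phi,Q)\le1$. The deviation of a chord is a $2$-Lipschitz function of its transverse position. So in some direction, the chords of $Q$ with deviation at least $\beta n/2$ have transverse measure at least $(\beta n/4)^{m-1}$.

Integrate (5) over transverse positions and sum over the $m$ directions. The tile $Q$ contributes at least $c\beta^{m+1}n^m$ to the left side, while the right side is at most $CN^m$. Since $m+1=d$, this proves (b). ∎

**Lemma IV.9.** Let $\lambda\le\lambda_c$, let $\Lambda\ge1$ be a power of two, and put $F(t)\triangleq1-\Pr\{\mathsf W(\Lambda t,t)\}$. There is a constant $C_\Lambda$, depending only on $d$ and $\Lambda$, such that for every scale $t_0$,
$$\sum_{\text{scales }t\ge t_0}F(t)\le C_\Lambda\,(\delta^d+t_0^{-d}).$$

**Proof:** Let $\kappa>0$ be small, depending only on $d$ and $\Lambda$. Put $q=2^{d+1}$. For each scale $t$, define
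$$n=2q\Lambda t,\qquad\beta_t=\kappa F(t)^{1/d},\qquad\tau=d\,\beta_tn .$$
Call $t$ *active* if $\beta_tn\ge1$. An inactive scale has $F(t)\le(\kappa n)^{-d}$. So the inactive scales contribute at most $C_\Lambda t_0^{-d}$. In Parts (i) and (ii), $t$ is active, and hence $\tau\ge2$.

*Part (i): a prescribed shape is unlikely.* Fix a function $g$ on $Q_{\Lambda t}$. Let $s$ be the probability that some wall over $Q_{\Lambda t}$ is uniformly within $\tau$ of $g$. We show that
$$s\le\beta_t^{1/2}. \tag{6}$$

We may assume $s>0$. Then $g$ is within $\tau$ of some $\delta$-Lipschitz function $g_0$, which we extend to $\mathbb R^m$ with the same constant. The event in question depends only on the points $z\in\Pi$ with $|y_z-g_0(x_z)|<2\tau+6$. Let $H=\lceil4\tau+12\rceil\le11\tau$. The corresponding events for the functions $g+jH$, $j\in\mathbb Z$, are then independent, and each has probability $s$.

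Whenever $g(0)+jH\in[\tau,t-\tau]$, the $j$-th event implies $\mathsf W(\Lambda t,t)$. Since $\tau/t=2qd\Lambda\beta_t$, a small $\kappa$ ensures $t\ge26\tau$. There are then at least $t/(22\tau)$ such integers $j$. Thus
$$F(t)\le e^{-st/(22\tau)} .$$
Using $F(t)\ge\beta_t^d$, we obtain
$$s\le44\,qd^2\Lambda\,\beta_t\log(1/\beta_t).$$
As $\beta_t\le\kappa$, this gives (6) for small $\kappa$. By translation invariance, (6) also holds over every integer translate of $Q_{\Lambda t}$.

*Part (ii): a flat wall is unlikely.* Mark a block $(Q,j)$ at scale $n$ if some wall over $Q$ has $\phi(x_Q)\in[jn,(j+1)n]$ and $\beta(\phi,Q)\le\beta_t$.

The corner values of such a wall lie in a fixed interval of length $3n$. Round them to multiples of $\beta_tn$. By Lemma IV.8(a), the wall is within $(m+1)\beta_tn=\tau$ of one of at most $(5/\beta_t)^{2^m}$ deterministic functions.

The tile $Q$ contains $q$ integer translates of $Q_{\Lambda t}$ at mutual distance at least $2\Lambda t\ge8$. Events about walls over these translates are independent. By (6), the block is marked with probability at most
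$$(5/\beta_t)^{2^m}\beta_t^{q/2}=(5\beta_t)^{2^m}\le5\kappa .$$

*Part (iii): summation.* Take $\kappa$ so small that $20(5\kappa)^{2^{-d}}\le p_0/4$. Fix a scale $N$, and apply Lemma IV.5 for every active $t$ with $n\le N$. Different $t$ give different values of $J$. So the total probability of the exceptional events is at most
$$\sum_{J\ge1}(p_0/4)^J<p_0 .$$
On the other hand, $\pi(N)\ge p_0$ by Lemma IV.6(a).

Hence some realization of the crowd has a wall $\phi$ over $Q_N$ with the following property. For every active $t$ with $n\le N$, at least half of the tiles at scale $n$ satisfy $\beta(\phi,Q)>\beta_t$. Lemma IV.8(b) gives
$$\tfrac12\kappa^d\sum_{t\text{ active},\ n\le N}F(t)\le C\delta^d .$$
This inequality is deterministic. Letting $N\to\infty$ completes the proof. ∎

### D. Proof of Theorem III.1

The bounds on $\lambda_c$ follow from Lemma IV.7 and $1\le a<2$.

*D.1) Collapse.* Let $\lambda>\lambda_c$. For a scale $N$, let $G_N$ be the event that some wall over $Q_N$, normal to some axis, has $|\phi(0)|\le2N/\omega$. By Lemma IV.6(b), $\sum_N\Pr\{G_N\}<\infty$. So for some scale $N_0$, with positive probability no $G_N$ with $N\ge N_0$ occurs.

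This event is increasing. So is the event that the excluded cubes cover $(N_0/\omega)\mathcal B$, which also has positive probability. By the Harris inequality, the two occur together with positive probability.

Suppose both occur and $\mathcal K\ne\emptyset$. Lemma IV.3 gives a wall over $Q_{\omega L}$ with $|\phi(0)|=L$ and $\omega L\ge N_0$. For the scale $N$ with $N\le\omega L<2N$, the event $G_N$ occurs, which is a contradiction. Hence $\Pr\{\mathcal K=\emptyset\}>0$. This event is invariant under integer translations, so it has probability one.

*D.2) Survival.* Let $\lambda\le\lambda_c$. Let $M$ be the least power of two with $M\ge4/(1-\delta)$, and take $\Lambda=M^2$ in Lemma IV.9. For a scale $t_0$, all the walls required by Lemma IV.4 exist with probability at least $1-2d\sum_{t\ge t_0}F(t)$.

The cube $\frac{Mt_0}2\mathcal B$ is free with probability at least $e^{-\lambda(Mt_0+6)^d}$. Both events are decreasing, and together they imply $[0,1]^d\subset\mathcal K$. By the Harris inequality,
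$$\theta(\lambda)\ge e^{-\lambda(Mt_0+6)^d}\Big(1-2d\sum_{\text{scales }t\ge t_0}F(t)\Big). \tag{7}$$
The series converges by Lemma IV.9. So the right side is positive for large $t_0$. This applies in particular at $\lambda=\lambda_c$.

*D.3) Size of the jump.* By enlarging $C$, we may assume $\delta\le1/2$, so that $M=8$. Then (7) and Lemmas IV.7 and IV.9 give
$$1-\theta(\lambda_c)\le C\big(\delta^mt_0^d+\delta^d+t_0^{-d}\big).$$
Choose the least scale $t_0$ with $t_0^d\ge\delta^{-m/2}$. The right side is then at most $C\delta^{m/2}$. ∎

### E. Proof of Theorem III.2

We first compare the safe grid with two robust safe sets that have the same margin.

**Lemma IV.10.** It holds that $\mathcal K(a+\Delta)\subset\mathcal X_{\rm safe}+\frac h2\mathcal B\subset\mathcal K(a-\Delta)$.

**Proof:** Suppose the state is within $h/2$ of $\hat x\in\mathcal X_{\rm safe}$. For time $\epsilon$, apply an input $u$ with $\mathsf{FR}(\hat x,u)\subset\mathcal X_{\rm safe}$. The state ends in $\hat x+\epsilon u+(rh+h/2)\mathcal B$, and hence within $h/2$ of $\mathcal X_{\rm safe}$. Meanwhile it stays within $h/2+Rh+rh\le\Delta$ of $\hat x$. Repeating this step proves the second inclusion.

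For the first inclusion, let $K=\mathcal K(a+\Delta)$ and
$$A\triangleq(K+d\epsilon U+rh\mathcal B)\cap h\mathbb Z^d .$$
By (3) and $U=-U$, we have $K+rh\mathcal B\subset K+\epsilon U$. So every $x\in A$ can be written as $x=k+e$ with $k\in K$ and $\|e\|_1\le(d+1)\epsilon v=\Delta$. In particular, $A\subset\mathcal X_F$.

Choose $u\in\{\pm ve_i\}$ opposite to a largest coordinate of $e$. If that coordinate has modulus at least $\epsilon v$, then $\|e+\epsilon u\|_1=\|e\|_1-\epsilon v$. Otherwise every coordinate of $e+\epsilon u$ has modulus at most $\epsilon v$. In both cases $e+\epsilon u\in d\epsilon U$, so $\mathsf{FR}(x,u)\subset A$.

Therefore $A\subset\mathcal X_{\rm safe}$. Finally, $K\subset A+\frac h2\mathcal B$ because $r\ge1$. ∎

For the free crowd, rescaling space shows that the safe fraction depends on $(\lambda,a)$ only through $\lambda a^d$. Part 1 of the theorem thus follows from Lemma IV.10 and Theorem III.1. Part 2 follows in the same way from the next lemma.

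**Lemma IV.11.** Under the conditions of part 2, the critical density is the same for all cube sizes in $[a-\Delta,a+\Delta]$.

**Proof:** Put $a_\pm=a\pm\Delta$. By Theorem III.1, the critical density is nonincreasing in the cube size. So it suffices to show $\lambda_c(a_-)\le\lambda_c(a_+)$.

Let $\phi$ be a wall over $Q_{2s}$ for the size $a_-$, where $s\ge2a_+$. Consider the robot positions $z\in b\mathbb Z^d$ with $\|x_z\|\le s+a_+$. The cube of each such robot lies either below or above the graph of $\phi$. For a robot $z$ below, a robot $z'$ above and a size $\varrho$, define
$$L_z^\varrho(x)=y_z+\varrho-\delta(\|x-x_z\|-\varrho)_+,\qquad S_{z'}^\varrho(x)=y_{z'}-\varrho+\delta(\|x-x_{z'}\|-\varrho)_+ .$$
The Lipschitz property gives $L_z^{a_-}\le\phi\le S_{z'}^{a_-}$ on $Q_{2s}$.

Let $X=\|x_z-x_{z'}\|$ and $Y=y_{z'}-y_z$. The minimum of $S^\varrho_{z'}-L^\varrho_z$ is attained on the segment from $x_z$ to $x_{z'}$, and it equals $Y-2\varrho+\delta(X-2\varrho)_+$. Since $\delta=(R-r)/r$, this minimum is nonnegative exactly when
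$$Y\ge2\varrho\qquad\text{or}\qquad rY+(R-r)X\ge2\varrho R .$$
Both $X$ and $Y$ are multiples of $b$. So this condition can change only when $\varrho$ passes a multiple of $b/(2R)$. It holds at $a_-$, and therefore at $a_+$.

It follows that
$$\phi'\triangleq\min\Big\{\max\big\{\phi,\ \sup_zL_z^{a_+}\big\},\ \inf_{z'}S_{z'}^{a_+}\Big\}$$
is a wall over $Q_s$ for the size $a_+$. Passing from $a_-$ to $a_+$ changes each $L_z$ and $S_{z'}$ by at most $4\Delta$, so $|\phi'-\phi|\le4\Delta$.

Now let $\lambda>\lambda_c(a_+)$. By Lemma IV.6(b) and this construction, the probability of a wall over $Q_{2s}$ for the size $a_-$ with $\phi(0)\in[0,2s]$ tends to zero. Lemma IV.6(a) then gives $\lambda>\lambda_c(a_-)$. ∎

## V. Examples

This section derives three consequences of the theorems.

*Planar robot with a round speed limit.* Let $d=2$, and replace $U$ by the Euclidean disc of radius $v$. By Lemma IV.1, the safe set depends only on the cone $\{p:\eta\|p\|_1\le v\|p\|_2\}$. The function $(1+s)/\sqrt{1+s^2}$ increases from $1$ to $\sqrt2$ on $[0,1]$. So for $v/\sqrt2<\eta<v$, this cone is exactly (2), where $\delta\in(0,1)$ solves
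$$v\sqrt{1+\delta^2}=\eta(1+\delta).$$
Theorem III.1 applies with this $\delta$.

The remaining tube widths are simple. If $\eta\mathcal B\subset U$, the robot cancels the disturbance. If $\eta\ge v$, the safe set is empty at every density, because $\mathcal K$ shrinks as $\eta$ grows and $\lambda_c\to0$ as $\delta\to0$. Under (A2), this gives the full planar picture for both robots.

| Axis inputs | Round speed limit | Robust safe set |
|---|---|---|
| $\eta\le v/2$ | $\eta\le v/\sqrt2$ | Equal to the free region at every density |
| $v/2<\eta<v$ | $v/\sqrt2<\eta<v$ | Jumps from a positive fraction to empty at $\lambda_c$ |
| $\eta\ge v$ | $\eta\ge v$ | Almost surely empty at every positive density |

*Perfectly learned model.* The collapse can be caused by discretization alone. Let $\gamma\bar\sigma=0$, fix $R$, and let $h$ be small. The dilation in Section III-A then gives $r=3$. So Theorem III.2 applies to a robot that advances four or five cells per step, with $\delta=1/3$ or $\delta=2/3$. Without a disturbance, the true robust safe set is the whole free region.

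*Vehicles with limited turning.* Consider a planar vehicle, such as a constant-speed boat, whose own velocity has Euclidean norm at most $v$. Suppose its position is subject to the disturbance in (1), with $v/\sqrt2<\eta<v$. The robot of the first example can copy any strategy of this vehicle. So the vehicle has no robustly safe state above the critical density of that example. We do not claim a jump for such vehicles.

## VI. Conclusion and Future Work

We have examined robust safe sets in frozen Poisson crowds. For an axis-driven single integrator with a centered disturbance box and $v/2<\eta<v$, the safe set passes from a positive volume fraction to the empty set at a single density, in every dimension $d\ge2$. The safe grid of dSLAP inherits this drop within an explicit window. For parked crowds satisfying the conditions of Theorem III.2, it has an exact jump.

In dimension $d\ge3$, the range $v/d<\eta\le v/2$ and the round speed limit remain open. Other directions are a nonzero mean wind, an exact jump on the grid for free crowds, and the size of the smallest bounded workspace in which the collapse appears.
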